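# To Redraw or Not to Redraw: The Worst-Case Price of Sharing Missing Data in Component-Wise Interweaving

Claude

*Autonomous unpublished manuscript*

**Abstract.** The component-wise interweaving strategy (CIS) of Yu and Meng (2011) imputes the missing data once and then updates $J$ parameter components in turn, each under two augmentations. Their Theorem 3 bounds its minimal speed (one minus the maximal lag-one correlation) from below by the product of within-component speeds $\mathcal S_j$ and a between-component term. They asked whether that term can be raised to the minimal speed $\mathcal S_G$ of the collapsed Gibbs sampler. We show that the theorem fails as stated. For a posteriori independent components, each interwoven perfectly, it promises i.i.d. draws. Yet the minimal speed can be of order $J^{-2}$ in a normal hierarchical model, and so can the spectral gap in a non-normal one. We then determine the worst possible minimal speed, up to absolute constants, for every $J\ge2$ and all positive values of $\mathcal S_1,\dots,\mathcal S_J,\mathcal S_G$. It is of order $s\mathcal S_G/J^2$ when every $\mathcal S_j=s$. Finally, the product bound does hold, with $\mathcal S_G$, if every component update is a positive operator. In that class, when every $\mathcal S_j\ge s$ for a fixed $s\in(0,1)$, the largest ratio $\mathcal S_G/\mathcal S_{CIS}$ is asymptotic to $4(1-s)^2J^2/(\pi^2s)$.

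**Key Words:** Ancillary augmentation; ASIS; Collapsed Gibbs sampler; Data augmentation; Hardy inequality; Maximal partial correlation; Sufficient augmentation.

## 1. PERFECT PARTS DO NOT MAKE A PERFECT WHOLE

The ancillarity–sufficiency interweaving strategy (ASIS) of Yu and Meng (2011) draws a parameter twice, once given a sufficient augmentation (SA) and once given an ancillary augmentation (AA). For a parameter $\theta=(\theta_1,\dots,\theta_J)$, their CIS does this one component at a time. A user would like to tune each component separately and then be assured that the whole sampler is good. Their Theorem 3 offers this assurance in the form

$$\mathcal S_{CIS}\ \ge\ \Big(\prod_{j=1}^J\mathcal S_j\Big)\tilde{\mathcal S}_G. \tag{1.1}$$

Here $\mathcal S_j$ measures how well the $j$th update forgets the old $\theta_j$. The term $\tilde{\mathcal S}_G$ is a lower bound on the minimal speed $\mathcal S_G$ of the collapsed Gibbs sampler, in which the missing data are integrated out. It equals one when the components are a posteriori independent. Their Section 6 asks whether $\tilde{\mathcal S}_G$ can be replaced by $\mathcal S_G$.

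Comparisons between inexact and exact Gibbs samplers have since advanced considerably. Qin, Ju, and Wang (2023) treated random scans. Kwon, Jones, and Qin (2026) and Kwon (2026) obtained polynomial comparisons for deterministic scans, and Gao, Roberts, and Wang (2026) gave subgeometric bounds for two components. In these results each inexact update is a Markov kernel on the state space of the exact sampler. CIS is different, because all its updates act on one shared copy of the missing data. Liu, Wong, and Kong (1994) and Mak and Hobert (2026) do compare samplers on different spaces, but they transfer good behavior *to* the collapsed sampler, whereas (1.1) requires the opposite direction.

This article shows that the sharing is decisive. A component's old value can disappear from $\theta$, survive in the missing data, and return in a later component. This leak invalidates (1.1), and it can make interweaving slower than plain alternating by a factor of order $J^2$. It cannot do unlimited harm, however. We prove a replacement for (1.1) that uses $\mathcal S_G$ itself, decays polynomially rather than exponentially in $J$, and is optimal up to an absolute constant. We also identify a class of updates for which the inequality requested by Yu and Meng is true despite the sharing.

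Quadratic losses are familiar from comparisons of deterministic with random scans (Sun and Ye 2021; Gaitonde and Mossel 2024; Kwon 2026), and our examples borrow the all-to-all coupling used in that literature. The difference is that in our examples the components can be independent and every update, viewed alone, can be an exact conditional draw.

Section 2 exhibits the leak and fixes notation. Section 3 shows how it accumulates. Section 4 states the general bounds, and Section 5 discusses what remains open. All proofs are in the two appendices.

## 2. EXPOSING AND EXPLAINING THE LEAK

### 2.1 Two Means and Their Total

Consider the following model, in which all errors are independent:

$$\theta_j\sim N(0,1),\quad X_j\mid\theta\sim N(\theta_j,1),\quad y_j\mid X,\theta\sim N(X_j,1)\quad(j=1,2),$$
$$X_0\mid\theta\sim N(\theta_1+\theta_2,1).$$

We observe $y_1=y_2=0$. The vector $X=(X_0,X_1,X_2)$ is an SA, since the law of $y$ given $X$ is free of $\theta$. With $R=X_0-\theta_1-\theta_2$, the vector $\tilde X=(R,X_1-\theta_1,X_2-\theta_2)$ is an AA, since its own law is free of $\theta$.

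CIS first draws $X$ given $(\theta,y)$. Then, for $j=1,2$, it draws

$$\theta_j^*\sim N\Big(\frac{X_j+\theta_j+R}{3},\frac13\Big)\ \text{ holding }X\text{ fixed},\qquad \theta_j'\sim N\Big(\frac{\theta_j^*-X_j}{2},\frac12\Big)\ \text{ holding }\tilde X\text{ fixed}.$$

Put $D_j=X_j-\theta_j/2$. Under the posterior, $\theta_1,\theta_2,D_1,D_2,R$ are independent. Substitution shows that, apart from fresh noise, the $j$th pair of draws produces

$$\theta_j'=\frac R6-\frac{D_j}3,\qquad R'=\frac{\theta_j}2+\frac{2R}3-\frac{D_j}3. \tag{2.1}$$

At stationarity, therefore, $\theta_j'$ is independent of the value of $\theta$ just before the pair of draws. Each update is perfect and the components are independent, so the right side of (1.1) is one.

But the second update receives the $R'$ left by the first. By (2.1),

$$\operatorname{corr}\big(\theta_1^{(t)},\theta_2^{(t+1)}\big)=\tfrac16\cdot\tfrac12=\tfrac1{12}.$$

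Thus $\mathcal S_{CIS}\le 11/12$, and (1.1) fails.

### 2.2 CIS and Its Three Speeds

In general, let $Y,\tilde Y_1,\dots,\tilde Y_J$ be augmentations such that $Z=(\theta,Y,\tilde Y_1,\dots,\tilde Y_J)$ has a joint posterior. We suppress conditioning on the observed data and write $\theta_{-j}$ for all components except $\theta_j$. One iteration of CIS (Yu and Meng 2011, Section 2.5) is as follows.

> **Step 1.** Draw $Y\mid\theta$.
>
> **Cycle $j$**, for $j=1,\dots,J$. Draw in turn $\theta_j\mid(\theta_{-j},Y)$, then $\tilde Y_j\mid(\theta,Y)$, then $\theta_j\mid(\theta_{-j},\tilde Y_j)$, then $Y\mid(\theta,\tilde Y_j)$.

When the augmentations are linked one-to-one, the second and fourth draws of a cycle are deterministic. The *alternating* sampler makes the same two draws of $\theta_j$, but before each it redraws the relevant augmentation given $\theta$ alone.

On the space of real, mean-zero, square-integrable functions of $Z$, define the orthogonal projections

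$$P=\mathrm E[\,\cdot\mid\theta],\quad E_j=\mathrm E[\,\cdot\mid\theta_{-j}],\quad Q_j=\mathrm E[\,\cdot\mid\theta_{-j},Y],\quad \tilde Q_j=\mathrm E[\,\cdot\mid\theta_{-j},\tilde Y_j].$$

Each half of a cycle can be completed to a full conditional draw of $Z$, because the additional variables are never used. Hence cycle $j$ acts on densities by $T_j=\tilde Q_jQ_j$. On the range of $P$, CIS and the collapsed Gibbs sampler act by

$$T=PT_J\cdots T_1\qquad\text{and}\qquad G=E_J\cdots E_1.$$

The speeds are

$$\mathcal S_{CIS}=1-\|T\|,\qquad \mathcal S_G=1-\|G\|,\qquad \mathcal S_j=1-\|P(T_j-E_j)P\|. \tag{2.2}$$

Thus $1-\mathcal S_j$ is the maximal partial correlation, given $\theta_{-j}$, between the values of $\theta$ before and after cycle $j$. Yu and Meng condition instead on the intersection of the $\sigma$-algebras of these two values. That intersection is $\sigma(\theta_{-j})$ whenever the $\mathcal S_j$ in (2.2) is positive, so the definitions then agree.

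The *geometric rate* is the spectral radius of $T$. The *spectral gap* is one minus this rate, and is at least $\mathcal S_{CIS}$.

### 2.3 So What Does the Product Bound Assume?

At the end of their Section 5.2, Yu and Meng state a conditional independence property under which their argument applies. It is equivalent to the following.

> **Condition M.** At stationarity, the values of $\theta$ after cycles $0,1,\dots,J$ form a Markov chain.

This holds if Step 1 is repeated before every cycle. It need not hold for CIS as defined. In (2.1), the discarded $\theta_1$ carries information about $R'$ that the current $\theta$ does not. The issue concerns speed only, since every step of CIS preserves the posterior.

## 3. TWO MODELS IN WHICH THE LEAK ACCUMULATES

A correlation of $1/12$ would trouble few users. With many components the effect can be far larger. Let $\mathbf 1$ be the vector of $J$ ones, and consider

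$$\begin{gathered}\theta\sim N\big(0,\tfrac43I\big),\qquad X\mid\theta\sim N\Big(\theta,\ 2I+\frac{2\,\mathbf{11}^\top}{J+2}\Big),\qquad U\mid\theta\sim N\Big(\mathbf 1^\top\theta,\ \frac{4(J+1)}{J+2}\Big),\\ y\mid X,U,\theta\sim N\Big(X,\ 2I-\frac{2\,\mathbf{11}^\top}{J+2}\Big),\end{gathered}\tag{3.1}$$

with $X$ and $U$ independent given $\theta$. The SA is $(X,U)$ and the AA is $(X-\theta,\ U-\mathbf 1^\top\theta)$.

**Theorem 1.** *There is an absolute constant $C$ such that the following hold.*

*(a) For model (3.1) with $J\ge2$, we have $\mathcal S_{CIS}\le C/J^2$. The lag-$k$ autocorrelation of $\sum_j\theta_j$ is at least $1-8k/J$.*

*(b) For every even $J$, there is a non-normal model, with a proper prior and a one-to-one SA–AA pair, in which some function of $\theta$ has lag-$k$ autocorrelation $\rho^k$ for all $k$, with $\rho\ge1-C/J^2$. In particular, the spectral gap of CIS is at most $C/J^2$.*

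*In both models the components are a posteriori independent, $\mathcal S_1=\dots=\mathcal S_J=\mathcal S_G=1$, and the alternating sampler has minimal speed at least $3/4$.*

In (3.1), each sweep moves the remembered information forward by eight components on average. It is lost once it passes the last component, so the small minimal speed in (a) does not give a small spectral gap. The model in (b) sends the information forward during the first half of a sweep and backward during the second half. It persists for order $J^2$ sweeps, where (1.1) predicts independence after one.

## 4. HOW ROBUST IS COMPONENT-WISE INTERWEAVING?

### 4.1 A General Bound and Its Optimality

For $s_1,\dots,s_J\in(0,1]$, define

$$H(s_1,\dots,s_J)=\max_{1\le m\le (J+1)/2}\ m\sum_{j=m}^{J+1-m}\frac1{s_j}.$$

The next theorem shows that $1/H$ is the correct substitute for the product in (1.1). Part (a) requires no sufficiency, ancillarity, or one-to-one link.

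**Theorem 2.** *Let $J\ge2$.*

*(a) Every CIS with all $\mathcal S_j>0$ satisfies*

$$\mathcal S_{CIS}\ \ge\ \frac{\mathcal S_G}{90\,H(\mathcal S_1,\dots,\mathcal S_J)}.$$

*(b) For all $s_1,\dots,s_J,\gamma\in(0,1]$, there is a normal hierarchical model, with a proper prior and a one-to-one SA–AA pair, such that $\mathcal S_j=s_j$ for every $j$, $\mathcal S_G=\gamma$, and*

$$\mathcal S_{CIS}\ \le\ \frac{600\,\gamma}{H(s_1,\dots,s_J)}.$$

For equal speeds,

$$\frac{J^2}{8s}\le H(s,\dots,s)\le\frac{(J+2)^2}{8s}. \tag{4.1}$$

The lower bound follows by taking $m=\lceil J/4\rceil$, and the upper bound by maximizing $m(J+2-2m)$. So the product in (1.1) errs in both directions. When every $\mathcal S_j=1$, it misses a loss of order $J^2$. When every $\mathcal S_j=1/2$, it allows a loss of $2^J$, although the worst case is still of order $J^2$.

Position in the sweep also matters. If one component has speed $s$ and the others have speed one, then $H\asymp J^2+1/s$ when the slow component is first or last. When it is in the middle, $H\asymp J^2+J/s$.

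The proof also quantifies the obvious remedy. If every $\mathcal S_j\ge s$ and Step 1 is repeated after every $m$ cycles, the minimal speed is at least

$$\frac{s\,\mathcal S_G}{12(m+2)^2}, \tag{4.2}$$

however large $J$ is.

### 4.2 When the Product Survives

We now allow cycle $j$ to be any Markov update of $Z$ that preserves the posterior and leaves $\theta_{-j}$ fixed. The speeds are still given by (2.2). Call the cycle *positive* if its operator $T_j$ is self-adjoint and positive semidefinite. There are three natural examples.

- A single conditional draw, $T_j=Q_j$, is positive. This gives the ordinary Gibbs sampler with one imputation per sweep.
- A cycle that returns to its first augmentation, $T_j=Q_j\tilde Q_jQ_j$, is positive.
- An ASIS cycle for a scalar $\theta_j$ with $\tilde Y_j=Y-a\theta_j$ and a flat conditional prior is positive. Given $\theta_{-j}$, the posterior density has the form $\ell(Y)q(Y-a\theta_j)$. Hence $Y$ and $\tilde Y_j$ are independent given $\theta_{-j}$ and the line $Y+\mathbb Ra$, which each of them determines. It follows that $T_j$ is a projection.

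Positivity does not imply Condition M. Nevertheless, either assumption gives the inequality that Yu and Meng asked for.

**Theorem 3.**

*(a) If every cycle is positive, or if Condition M holds, then*

$$\mathcal S_{CIS}\ \ge\ \Big(\prod_{j=1}^J\mathcal S_j\Big)\mathcal S_G .$$

*(b) Fix $s\in(0,1)$ and put $n=\lceil 1/(1-s)\rceil$. Let $\Lambda_J(s)$ be the supremum of $\mathcal S_G/\mathcal S_{CIS}$ over all samplers with $J$ positive cycles, $\min_j\mathcal S_j\ge s$, and $\mathcal S_G>0$. Then*

$$\Lambda_J(s)\le 2+\frac{(1-s)^2}{s\,\sin^2\{\pi/(2J+2n)\}},\qquad\text{and}\qquad \lim_{J\to\infty}\frac{\Lambda_J(s)}{J^2}=\frac{4(1-s)^2}{\pi^2s}.$$

*The limit is approached by component-wise ASIS in normal models with flat priors.*

The factor $(1-s)^2$ separates this class from general interweaving. With positive cycles, the leak closes as the individual updates become perfect. Without positivity, Theorem 1 shows that it need not.

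## 5. LIMITATIONS AND OPEN PROBLEMS

Our examples are designed to be difficult. They do not suggest that CIS is usually slow, and they have no bearing on Yu and Meng's results for global interweaving. Our counterexamples concern their Theorem 3 as printed in the main article; we have not examined their online appendix. All our comparisons count sweeps, and the extra imputations in (4.2) may be expensive.

The constants 90 and 600 are far apart, and we have an exact asymptotic constant only for positive cycles. Theorem 2(b) concerns the minimal speed. For the spectral gap, Appendix B.3 gives the matching order when $J$ is even, the $\mathcal S_j$ are equal, and $\mathcal S_G=1$. We have not established it for other values of the speeds. We also do not know whether a normal model can have a spectral gap of order $J^{-2}$ while all $\mathcal S_j$ and $\mathcal S_G$ stay bounded away from zero.

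## APPENDIX A: LOWER BOUNDS ON THE SPEED

### A.1 Two Lemmas

We follow a function through one sweep and telescope its squared norm, as is usual for alternating projections (see, e.g., Kwon, Jones, and Qin 2026). The additional task is to track the part stored in the missing data.

Every cycle is a contraction with $T_jE_j=E_jT_j=E_j$. Fix a unit vector $f$ in the range of $P$, and put

$$f_0=f,\qquad f_j=T_jf_{j-1},\qquad g_j=Pf_j,\qquad h_j=f_j-g_j,$$
$$a_j=(I-E_j)g_{j-1},\qquad b_j=(I-E_j)g_j.$$

Write $\alpha_j=\|a_j\|$, $\beta_j=\|b_j\|$, and $\eta_j=\|h_j\|$. Since $E_jg_{j-1}=E_jf_j=E_jg_j$, we have the orthogonal decompositions

$$g_{j-1}=E_jf_j+a_j,\qquad g_j=E_jf_j+b_j. \tag{A.1}$$

Consequently,

$$\Delta:=1-\|Tf\|^2=\sum_j(\alpha_j^2-\beta_j^2).$$

**Lemma 1.** *If $\sum_j\beta_j^2\le c\Delta$ for every such $f$, then $\mathcal S_G\le(2+4c)\mathcal S_{CIS}$.*

*Proof.* Let $v_0=f$, $v_j=E_jv_{j-1}$, and $w_j=g_j-v_j$. Then $w_0=0$, and $w_j=E_jw_{j-1}+b_j$ is an orthogonal sum. Telescoping gives

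$$\sum_j\|(I-E_j)w_{j-1}\|^2+\|w_J\|^2=\sum_j\beta_j^2.$$

For any unit vector $u$ in the range of $P$, it follows that

$$\begin{aligned}2\mathcal S_G\le 2-2\langle Gf,u\rangle&=\sum_j\|(I-E_j)v_{j-1}\|^2+\|v_J-u\|^2\\ &\le 2\sum_j\alpha_j^2+2\|g_J-u\|^2+2\sum_j\beta_j^2\\ &\le(2+4c)\big(\Delta+\|Tf-u\|^2\big)=(2+4c)\big(2-2\langle Tf,u\rangle\big).\end{aligned}$$

Take the infimum over $f$ and $u$. ∎

The second lemma is a weighted Hardy inequality (Muckenhoupt 1972; Miclo 1999). We include the standard proof.

**Lemma 2.** *If $x_0=x_{J+1}=0$ and $H=H(s_1,\dots,s_J)$, then*

$$\sum_{j=1}^J x_j^2/s_j\le4H\sum_{j=1}^{J+1}(x_j-x_{j-1})^2.$$

*Proof.* Put $k=\lfloor(J+1)/2\rfloor$ and $\omega_i=\sqrt i-\sqrt{i-1}$. For $i\le k$, the tail $\nu_i=\sum_{j=i}^k1/s_j$ is at most $H/i$. Since $\omega_j/j\le(j-1)^{-1/2}-j^{-1/2}$ for $j\ge2$,

$$\sum_{j=i}^k\frac{\sqrt j}{s_j}=\sqrt i\,\nu_i+\sum_{j=i+1}^k\omega_j\nu_j\le\frac{2H}{\sqrt i}\le4H\omega_i.$$

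Cauchy–Schwarz gives $x_j^2\le\sqrt j\sum_{i\le j}(x_i-x_{i-1})^2/\omega_i$. Hence

$$\sum_{j\le k}x_j^2/s_j\le4H\sum_{i\le k}(x_i-x_{i-1})^2.$$

The same argument from the other end handles $j>k$ and uses a disjoint set of increments. ∎

### A.2 Proof of Theorem 2(a) and of (4.2)

Because $T_j$ and $T_j^*$ are products of two orthogonal projections, Pythagoras gives

$$\|x-Ax\|^2\le2\big(\|x\|^2-\|Ax\|^2\big),\qquad A\in\{T_j,T_j^*\}. \tag{A.2}$$

Put $D_j=\|f_{j-1}\|^2-\|f_j\|^2$, so that $\Delta=\sum_jD_j+\eta_J^2$. By (A.2), $(\eta_j-\eta_{j-1})^2\le2D_j$. Since $\eta_0=0$, Lemma 2 with $\eta_{J+1}=0$ and $H=H(\mathcal S_1,\dots,\mathcal S_J)$ yields

$$\sum_j\eta_j^2/\mathcal S_j\le8H\Delta. \tag{A.3}$$

Define the seminorm $|x|_j=(\|x\|^2-\|T_j^*x\|^2)^{1/2}$. It is at most $\|x\|$ and vanishes on the range of $E_j$. With $A=T_j^*T_j$,

$$|f_j|_j^2=\langle f_{j-1},(A-A^2)f_{j-1}\rangle\le\langle f_{j-1},(I-A)f_{j-1}\rangle=D_j.$$

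Since $b_j=f_j-E_jf_j-h_j$, we obtain $|b_j|_j\le\sqrt{D_j}+\eta_j$.

On the other hand, $Pb_j=b_j$ and $E_jb_j=0$. Thus (2.2) and (A.2) give

$$\mathcal S_j\beta_j^2\le\langle b_j,(I-T_j^*)b_j\rangle=\tfrac12\big(|b_j|_j^2+\|b_j-T_j^*b_j\|^2\big)\le\tfrac32|b_j|_j^2.$$

Using $1/\mathcal S_j\le H$, (A.3), and Minkowski's inequality,

$$\sum_j\beta_j^2\le\tfrac32(1+\sqrt8)^2H\Delta\le22H\Delta. \tag{A.4}$$

Lemma 1 and $H\ge1$ prove Theorem 2(a).

For (4.2), insert $P$ after each group of at most $m$ cycles. This preserves (A.1), and hence Lemma 1. Apply (A.4), by homogeneity, to each group, and sum. The losses $\Delta$ of the groups telescope, and by (4.1) each group has $H\le(m+2)^2/(8s)$. Since $90/8<12$, (4.2) follows. ∎

### A.3 Proof of Theorem 3(a)

We may assume every $\mathcal S_j>0$. Put $p_j=\prod_{i\le j}\mathcal S_i$, with $p_0=1$. It suffices to prove

$$\|T-p_JG\|\le1-p_J, \tag{A.5}$$

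since this gives $\|T\|\le1-p_J\mathcal S_G$.

**Under Condition M.** Here $T$ is the product of the operators $PT_jP$. Each is the identity on the range of $E_j$ and has norm $1-\mathcal S_j$ on its orthogonal complement, which it preserves. It therefore equals $\mathcal S_jE_j+(1-\mathcal S_j)C_j$ for some contraction $C_j$. Expanding the product proves (A.5).

**For positive cycles.** We first reduce to projections by the classical dilation (Halmos 1950). Adjoin a separate copy of the Hilbert space for each $j$. Replace $T_j$ by the projection

$$\begin{pmatrix}T_j&(T_j-T_j^2)^{1/2}\\(T_j-T_j^2)^{1/2}&I-T_j\end{pmatrix}$$

on the original space and the $j$th copy, and by zero on the other copies. Extend $P$ and $E_j$ by zero. The vector $f_{j-1}$ has no component in the $j$th copy, so every $g_j$ is unchanged. So are $\mathcal S_j$ and the identities $T_jE_j=E_jT_j=E_j$.

Now $R_j=T_j-E_j$ is a projection, with

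$$\|PR_j\|^2=1-\mathcal S_j,\qquad b_j+h_j=R_j(a_j+h_{j-1}).$$

Write $\beta_j=r_j\sin\psi_j$ and $\eta_j=r_j\cos\psi_j$, with $r_j\ge0$ and $\psi_j\in[0,\pi/2]$. Take $\psi_j=0$ if $r_j=0$. Because $r_j^2=\langle b_j+h_j,a_j+h_{j-1}\rangle\le\alpha_j\beta_j+\eta_{j-1}\eta_j$, we have

$$\sin^2\psi_j\le1-\mathcal S_j,\qquad r_j\le\alpha_j\sin\psi_j+\eta_{j-1}\cos\psi_j. \tag{A.6}$$

By (A.1),

$$A_j:=1-\|E_jf_j\|^2=\alpha_j^2+1-\|g_{j-1}\|^2=\beta_j^2+1-\|g_j\|^2.$$

We claim that

$$\eta_j^2\le(1-p_j)(1-\|g_j\|^2),\qquad r_j^2\le(1-p_j)A_j. \tag{A.7}$$

The first inequality holds at $j=0$. If it holds at $j-1$, then (A.6) and Cauchy–Schwarz give

$$r_j^2\le\{\sin^2\psi_j+(1-p_{j-1})\cos^2\psi_j\}A_j\le(1-p_j)A_j.$$

Subtracting $\beta_j^2$ gives the first inequality at $j$, which proves the claim.

Finally, put $x_j=g_j/p_j-E_j\cdots E_1f$ and $\ell_j=1/p_j-1$. Then $x_0=0$, $\ell_j-\ell_{j-1}=(1-\mathcal S_j)/p_j$, and

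$$x_j=\big\{E_jx_{j-1}+(\ell_j-\ell_{j-1})E_jf_j\big\}+b_j/p_j$$

is an orthogonal sum. Suppose $\|x_{j-1}\|\le\ell_{j-1}$. By Cauchy–Schwarz, the squared norm of the term in braces is at most

$$\ell_j\{\ell_{j-1}+(\ell_j-\ell_{j-1})(1-A_j)\}=\ell_j^2-\ell_j(\ell_j-\ell_{j-1})A_j.$$

By (A.6) and (A.7),

$$\beta_j^2/p_j^2\le(1-\mathcal S_j)(1-p_j)A_j/p_j^2=\ell_j(\ell_j-\ell_{j-1})A_j.$$

Adding gives $\|x_j\|\le\ell_j$. At $j=J$ this is (A.5). ∎

### A.4 Proof of the Upper Bound in Theorem 3(b)

Keep the notation of (A.6). Starting from $\hat\eta_0=0$, define

$$\hat r_j=\alpha_j\sin\psi_j+\hat\eta_{j-1}\cos\psi_j,\qquad \delta_j=\alpha_j\cos\psi_j-\hat\eta_{j-1}\sin\psi_j,$$
$$\hat\beta_j=\hat r_j\sin\psi_j,\qquad\hat\eta_j=\hat r_j\cos\psi_j.$$

Induction using (A.6) gives $\eta_j\le\hat\eta_j$ and $\beta_j\le\hat\beta_j$. Direct calculation gives

$$\hat\eta_j-\hat\eta_{j-1}=\delta_j\sin\psi_j,\qquad \sum_j\delta_j^2+\hat\eta_J^2=\sum_j(\alpha_j^2-\hat\beta_j^2)\le\Delta.$$

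Extend $\hat\eta$ linearly to $\hat\eta_{J+n}=0$. Since $1/n\le1-s$, its squared increments sum to at most $(1-s)\Delta$.

The discrete Wirtinger inequality (Fan, Taussky, and Todd 1955) states that $\sum(x_j-x_{j-1})^2\ge4\sin^2\{\pi/(2N)\}\sum x_j^2$ whenever $x_0=x_N=0$. Hence

$$\sum_j\beta_j^2\le\frac{1-s}s\sum_j\hat\eta_j^2\le\frac{(1-s)^2\,\Delta}{4s\sin^2\{\pi/(2J+2n)\}}.$$

Lemma 1 completes the proof. ∎

## APPENDIX B: THE EXAMPLES

### B.1 A Family of Normal Models

Let $\Omega$ be a positive definite $J\times J$ matrix with unit diagonal, let $0<\mu\le1$, and let $K$ be positive semidefinite. Put

$$F=2\mu\Omega+K,\qquad V=(\mu\Omega)^{-1}-F^{-1}.$$

Then $V\succeq(2\mu\Omega)^{-1}\succeq F^{-1}$, so $F-V^{-1}=A^\top A$ for some matrix $A$. Give $\theta$ the centered normal prior with precision $(1-\mu)\Omega$, which is flat if $\mu=1$. With independent errors, let

$$X\mid\theta\sim N(\theta,V),\qquad U\mid\theta\sim N(A\theta,I),\qquad y\mid X,U,\theta\sim N(X,F^{-1}). \tag{B.1}$$

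The SA is $(X,U)$ and the AA is $(X-\theta,U-A\theta)$. The value of $y$ only translates the chain, so take $y=0$. The posterior of $\theta$ is then $N(0,\Omega^{-1})$.

We use the linear description of normal Gibbs samplers (see Roberts and Sahu 1997). Equip the space of vectors $(\theta,X,U)$ with the inner product given by the joint posterior precision. A conditional draw along a subspace acts on the conditional mean by projecting out that subspace.

The two draws of $\theta_j$ are along $d_j=(\varepsilon_j,0,0)$ and $\tilde d_j=(\varepsilon_j,\varepsilon_j,A\varepsilon_j)$, where $\varepsilon_j$ is a coordinate vector. Step 1 acts by the projection $\Pi$ onto the orthogonal complement $\mathcal V$ of $\{\theta=0\}$. With $e_j=\Pi d_j=\Pi\tilde d_j$, (B.1) gives

$$\begin{gathered}\langle d_i,d_j\rangle=\langle\tilde d_i,\tilde d_j\rangle=(1+\mu)\Omega_{ij}+K_{ij},\qquad\langle d_i,\tilde d_j\rangle=(1-\mu)\Omega_{ij},\\ \langle d_i,e_j\rangle=\langle\tilde d_i,e_j\rangle=\langle e_i,e_j\rangle=\Omega_{ij}.\end{gathered}\tag{B.2}$$

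Identify $\theta$ with $\sum_j\theta_je_j\in\mathcal V$, so that $\|\theta\|^2=\theta^\top\Omega\theta$. We reserve $|\cdot|$ for the Euclidean norm.

Let $W$ be the product of the $2J$ projections in a sweep, and let $B=\Pi W|_{\mathcal V}$. Then $\mathrm E[\theta^{(t+1)}\mid\theta^{(t)}]=B\theta^{(t)}$. The maximal correlation of jointly normal vectors is their largest canonical correlation, by the Hermite expansion (Lancaster 1957). Therefore $\mathcal S_{CIS}=1-\|B\|$. Applying the two projections of cycle $j$ to $e_j$ similarly gives

$$1-\mathcal S_j=\Big|1-\frac2{N_j}+\frac{1-\mu}{N_j^2}\Big|,\qquad N_j=1+\mu+K_{jj}. \tag{B.3}$$

Start the mean recursion at $\theta\in\mathcal V$ and put $r=\Omega\theta$. Suppose the successive projections subtract $t_jd_j$ and $\tilde t_j\tilde d_j$. Let $L$ and $M$ be the lower triangular parts, including the diagonals, of $\Omega$ and $(1+\mu)\Omega+K$. By (B.2),

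$$Mt+(1-\mu)(L-I)\tilde t=r,\qquad M\tilde t+(1-\mu)Lt=r,\qquad B\theta=\theta-t-\tilde t. \tag{B.4}$$

The loss of squared norm is

$$\|\theta\|^2-\|B\theta\|^2=2r^\top(t+\tilde t)-(t+\tilde t)^\top\Omega(t+\tilde t). \tag{B.5}$$

By the symmetry of (B.2), there is an orthogonal involution $\sigma$ that fixes $\mathcal V$ pointwise and exchanges each $d_j$ with $\tilde d_j$. A sweep in the order $J,\dots,1$, still using the SA first in each cycle, acts by $\sigma W^*\sigma$. Reversing the order therefore replaces $B$ and $G$ by their adjoints and changes none of the speeds.

### B.2 Proof of Theorem 2(b)

**Independent components.** For any $J\ge1$, take $\Omega=I$, $\mu=1/4$, and $K=\kappa\kappa^\top$, so that $N_j=5/4+\kappa_j^2$. The function $2/N-3/(4N^2)$ decreases from one to zero on $[3/2,\infty)$. By (B.3) we can thus choose $\kappa_j\ge1/2$ with $\mathcal S_j=s_j$. Since $N_j\le6\kappa_j^2$ and $N_js_j\ge3/2$, we have $\kappa_j^2\ge1/(4s_j)$.

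Define

$$|t|_*^2=2t^\top Mt=\sum_j\big(\tfrac52+\kappa_j^2\big)t_j^2+(\kappa^\top t)^2\ \ge\ \tfrac{11}4|t|^2.$$

Equations (B.4) become $Mt=r$ and $M(t-\tilde t)=\frac34t$. Hence $|t-\tilde t|_*^2=\frac32t^\top(t-\tilde t)$, which gives $|t-\tilde t|_*\le\frac6{11}|t|_*$. The loss (B.5) is

$$|t|_*^2+|\tilde t|_*^2+\tfrac32t^\top\tilde t-|t+\tilde t|^2\ \le\ |t|_*^2+|\tilde t|_*^2\ \le\ \tfrac{410}{121}|t|_*^2.$$

Let $m$ attain the maximum defining $H=H(s_1,\dots,s_J)$. Choose

$$x_j=\min(j,m,J+1-j),\qquad t_j=(x_j-x_{j-1})/\kappa_j,\qquad\theta=r=Mt.$$

Then $|t|_*^2\le11\sum_{j=1}^{J+1}(x_j-x_{j-1})^2=22m$, so the loss is at most $75m$. For $m\le j\le J+1-m$, we have $r_j=\frac54t_j+\kappa_jx_j\ge\kappa_jm$. Thus $|r|^2\ge mH/4$, and

$$1-\|B\|^2\le300/H(s_1,\dots,s_J). \tag{B.6}$$

**A prescribed collapsed speed.** Let $J\ge2$, $H'=H(s_2,\dots,s_J)$, and $H''=H(s_1,\dots,s_{J-1})$. In the maximum defining $H$, each term with $m\le J/2$ is at most $H'+H''$. If $J$ is odd, the term with $m=(J+1)/2$ is $m/s_m\le2(m-1)/s_m\le2H'$. Hence $H\le2\max(H',H'')$. By reversal we may assume $H\le2H'$.

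Apply (B.6) to components $2,\dots,J$. This gives a unit vector $r'$ whose loss is some $\ell\le\min(1,600/H)$. Put $g=1-\gamma$, and take the $J$-component model with

$$\Omega=\begin{pmatrix}1&g\,r'^\top\\ g\,r'&I\end{pmatrix},\qquad\mu=\tfrac14,\qquad K=\kappa\kappa^\top.$$

By (B.3), $\mathcal S_j=s_j$. Given $\theta_1$, the other components are independent, so the collapsed sampler is a two-block sampler. Its norm is the maximal correlation $g$ between $\theta_1$ and $\theta_{-1}$. Hence $\mathcal S_G=\gamma$.

For $r=(0,r')$, (B.4) gives $t_1=\tilde t_1=0$, and the remaining equations are those of the smaller model. The loss is still $\ell$, while $\|\theta\|^2=r^\top\Omega^{-1}r=1/(1-g^2)$. Therefore $1-\|B\|^2\le\ell(1-g^2)$. In particular $\|B\|\ge g$, and so $1-\|B\|\le\ell\gamma\le600\gamma/H$. ∎

### B.3 Proof of Theorem 1

**Part (a).** After rescaling $U$, model (3.1) is (B.1) with $\Omega=I$, $\mu=1/4$, and $K=\mathbf{11}^\top/4$. Thus $N_j=3/2$ and $\mathcal S_j=\mathcal S_G=1$. By (B.6) and (4.1), $\mathcal S_{CIS}\le2400/J^2$.

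Let $D$ be the lower shift matrix and $q(z)=z/(6-5z)$. Then

$$M=\tfrac54I+\tfrac14(I-D)^{-1},\qquad M^{-1}=\tfrac23\{I-q(D)\}.$$

By (B.4),

$$B=I-2M^{-1}+\tfrac34M^{-2}=\tfrac23q(D)+\tfrac13q(D)^2.$$

The function $\frac23q+\frac13q^2$ is a probability generating function with mean $8$. Let $\xi_k$ be the sum of $k$ independent variables with this law. The lag-$k$ autocorrelation of $\sum_j\theta_j$ is

$$\mathbf 1^\top B^k\mathbf 1/J=\mathrm E(1-\xi_k/J)_+\ge1-8k/J.$$

Under the alternating sampler, the components follow independent autoregressions with coefficient $(1-1/N_j)^2=1/9$. Its minimal speed is $8/9$.

**Part (b).** Write $J=2k$. We allow any common speed $s\in(0,1]$; the theorem uses $s=1$. Start from the independent $k$-component model of Appendix B.2 with all speeds $s$, and call its parameter $\phi$. For $\theta\in[0,1)^{2k}$, set

$$\phi_j=\Phi^{-1}\big((\theta_j+\theta_{2k+1-j})\bmod1\big),\qquad j=1,\dots,k,$$

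where $\Phi$ is the standard normal distribution function and null sets are ignored.

Give $\theta$ the prior density proportional to $\exp(|\phi|^2/8)$. It is proper, because $\phi$ is standard normal under Lebesgue measure. Keep the model for $(X,U,y)$ given $\phi$ and its SA–AA pair. At $y=0$ the likelihood is proportional to $\exp(-|\phi|^2/8)$. Hence the posterior of $\theta$ is uniform, and $\mathcal S_G=1$.

With all other components fixed, the map from $\theta_j$ to $\phi_j$ is a bijection carrying Lebesgue measure to $N(0,1)$. The same holds for the map from $\theta_{2k+1-j}$ to $\phi_j$. So the cycles for these two components each perform exactly the normal model's cycle for $\phi_j$. In particular, all $2k$ speeds equal $s$.

A sweep updates $\phi$ in the order $1,\dots,k,k,\dots,1$. In terms of the operators of the $k$-component model, its conditional mean map is

$$B_2=\Pi\sigma W^*\sigma W|_{\mathcal V}=\Pi W^*\sigma W|_{\mathcal V},$$

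which is self-adjoint. For a unit vector $v\in\mathcal V$, write $Wv=Bv+h$ with $h\perp\mathcal V$. Then

$$\langle v,B_2v\rangle=\|Bv\|^2+\langle h,\sigma h\rangle\ge2\|Bv\|^2-1.$$

By (B.6) and (4.1), the largest eigenvalue $\rho$ of $B_2$ satisfies

$$\rho\ge1-19200\,s/J^2.$$

For a corresponding eigenvector $v$, the function $v^\top\phi$ is an eigenfunction of the CIS transition kernel. This gives the stated autocorrelations and the bound on the spectral gap.

Finally, let $s=1$. Under the alternating sampler, the pairs $(\theta_j,\theta_{2k+1-j})$ evolve as independent chains. Each satisfies Condition M, with component speeds $8/9$ and collapsed speed one. By Theorem 3(a), each has minimal speed at least $64/81>3/4$. The same holds for their tensor product. ∎

### B.4 Proof of Sharpness in Theorem 3(b)

Take $\mu=1$ and $K=2\lambda\mathbf{11}^\top$, where $\lambda=(1-s)/s$. By (B.3), $\mathcal S_j=s$. By (B.2), $d_j\perp\tilde d_j$. The two draws of cycle $j$ therefore form a single conditional draw along the plane that they span, so the cycle is positive.

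Let $\Omega$ be tridiagonal, with unit diagonal and off-diagonal entries

$$-\frac{1-\omega}{2\cos\{\pi/(J+1)\}},\qquad0<\omega<1.$$

A similar target serves as a sharpness example in Kwon (2026). The smallest eigenvalue of $\Omega$ is $\omega$, with unit eigenvector

$$x_j=\sqrt{2/(J+1)}\,\sin\{\pi j/(J+1)\}.$$

For fixed $J$, as $\omega\downarrow0$, we have $\omega\Omega^{-1}\to xx^\top$, and $L$ tends to a limit $L_0$.

In (B.4) we have $t=\tilde t$. Writing $\tau=2t$, (B.4) and (B.5) become

$$r_j=(L\tau)_j+\lambda\sum_{i\le j}\tau_i,\qquad\|\theta\|^2-\|B\theta\|^2=\frac{|\tau|^2}s+\lambda(\mathbf 1^\top\tau)^2,$$

and $\|\theta\|^2=r^\top\Omega^{-1}r$. For the collapsed sampler, the corresponding relation is $r=L\tau$, with loss $|\tau|^2$. Hence

$$\lim_{\omega\downarrow0}\frac{\omega}{1-\|G\|^2}=|L_0^\top x|^2.$$

For CIS choose $\tau_j=\sqrt{2/(J+1)}\cos\{\pi j/(J+1)\}$. Then $\mathbf 1^\top\tau=0$ and $|\tau|\le1$. With $r_0$ denoting the limit of $r$,

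$$\liminf_{\omega\downarrow0}\frac{\omega}{1-\|B\|^2}\ge s\,(x^\top r_0)^2.$$

As $J\to\infty$, Riemann sums give $|L_0^\top x|^2\to1/4$ and $x^\top r_0\sim\lambda J/\pi$. In particular, for each large $J$, both $\|B\|$ and $\|G\|$ tend to one as $\omega\downarrow0$. Consequently,

$$\Lambda_J(s)\ge\frac{s\,(x^\top r_0)^2}{|L_0^\top x|^2}=\{1+o(1)\}\,\frac{4(1-s)^2}{\pi^2s}J^2.$$

This matches the upper bound of Appendix A.4. ∎
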